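\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{Bi-TAG for Weighted Bipartite Networks\\ with a Fixed-Point Law for Node-Wise Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degrees in weighted bipartite networks often span several orders of magnitude, so that some nodes can be clustered reliably and others cannot. We study the error probability of each single node under the weighted bipartite degree-corrected stochastic block model. We propose Bi-TAG, a polynomial-time method whose only inputs are the adjacency matrix and the number of communities. Its error bounds are exponential and non-asymptotic, and they do not involve the numbers of nodes or the smallest degree. We show that the error exponent of a row with heterogeneity parameter $\theta_i$ is at most of order $\theta_i s_*$, where $s_*$ solves a scalar fixed-point equation. This order is attained when the communities are balanced and the fixed point is stable. In scale-free networks it can be polynomially smaller than the usual oracle benchmarks. We also obtain the minimax number of misclustered nodes, up to constants in the exponent, with no condition on sparsity or aspect ratio. For a positive and identifiable interaction matrix, the degree conditions under which Bi-SCORE was shown to make a polynomially bounded number of errors already give exact recovery.
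\end{abstract}

\section{Introduction}

A weighted bipartite network records counts between two kinds of objects, such as citing and cited journals. The standard model for its communities is the degree-corrected stochastic block model (DCBM) of \citet{KN}, in the bipartite form of \citet{ZHZ}. Each of $n$ row nodes has a heterogeneity parameter $\theta_i$, and each of $m$ column nodes has a parameter $\gamma_j$. These parameters can be very uneven. The citation network of \citet{XPZ}, for instance, has 8 rows, 334 columns and a strongly skewed degree distribution. In such a network one wants to know how many estimated labels are wrong, and also which labels can be trusted.

The available theory can be divided into three groups. The first gives polynomial error bounds under degree correction \citep{RQY,QW,ZHZ,XPZ}. Our starting point is Theorem 1 of \citet{XPZ} on Bi-SCORE, a bipartite version of SCORE \citep{Jin}. Put $\mathcal Z=\max(\theta_{\max},\gamma_{\max})\max(\|\theta\|_1,\|\gamma\|_1)$. That theorem assumes that the communities hold comparable shares of $\|\theta\|^2$ and of $\|\gamma\|^2$, and that
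\begin{equation}\label{eq:old}
\frac{\mathcal Z\log(nm)+\log^2(nm)}{\theta_{\min}\gamma_{\min}\|\theta\|_1\|\gamma\|_1}\to0 .
\end{equation}
With probability at least $1-1/n-1/m$, it bounds the number of misclustered rows by
\begin{equation}\label{eq:oldbound}
C\log^2(n)\,\frac{\{\sqrt{\mathcal Z\log(nm)}+\log(nm)\}^2}{\theta_{\min}^2\|\gamma\|^2}.
\end{equation}
The second group gives exponential rates or exact recovery for binary bipartite networks. Without degree correction, \citet{ZA} obtain optimal rates, and \citet{NST} and \citet{BT} treat the case $m\gg n$. With degree correction, \citet{Qing} proves exact recovery. He allows many and unbalanced communities, but his conditions involve high powers of $\theta_{\max}/\theta_{\min}$ and $\gamma_{\max}/\gamma_{\min}$. The third group concerns one-mode networks. It includes minimax rates for the DCBM \citep{GMZZ}, exponential bounds for SCORE \citep{JKL}, node-wise bounds for mixed memberships \citep{KW}, and exact recovery with Poisson weights \citep{Arts}.

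The optimal exponential rates in these works are those of an oracle that classifies one node after seeing the labels of others. This benchmark is natural when most labels can be recovered. Under severe heterogeneity, however, most neighbors of a hub may be leaves, and an edge to a leaf says almost nothing about the community of the hub. To our knowledge, the error probability of an individual node in this situation has not been determined. Neither has the optimal number of errors in the bipartite DCBM with general $\theta$ and $\gamma$.

We address both questions with a method called Bi-TAG (bipartite clustering by tagged edges). The answers are expressed through
\begin{equation}\label{eq:TS}
T(s)=\sum_{i=1}^n\theta_i\min(1,s\theta_i),\qquad S(t)=\sum_{j=1}^m\gamma_j\min(1,t\gamma_j),
\end{equation}
and the largest solution $s_*$ of $s=2S(2T(s))$. Theorem~\ref{thm:upper} bounds the error probability of Bi-TAG at every node. Theorem~\ref{thm:lower} shows, for all $\theta$ and $\gamma$, that no method has an error exponent of larger order than $\theta_is_*$ at row $i$. Theorem~\ref{thm:match} attains this order when the communities are balanced and the fixed point is stable. As consequences, we find the optimal number of errors without any condition like \eqref{eq:old}, and under \eqref{eq:old} we replace \eqref{eq:oldbound} by zero. Throughout, optimality is meant up to constant factors in the exponent, and the interaction matrix has positive entries.

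Several of our tools have precedents. Edge splitting followed by local classification is used by \citet{AS}. Removing a degree parameter by conditioning or by ratios is due to \citet{ACBL} and \citet{Jin}. Splitting heavy items into copies is borrowed from distribution testing \citep{DK}, and turning columns into edges between rows from \citet{FP}. Our initial clustering combines a max-norm constraint \citep{SS} with Grothendieck's inequality, following \citet{GV}. The lower bound builds on information percolation \citep{PW,AB}. The equation for $s_*$ is modeled on the survival equation of inhomogeneous random graphs \citep{BJR}.

Section~\ref{sec:method} describes the model, the algorithm and the main results. Section~\ref{sec:scen} applies them in three scenarios, and Section~\ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

\section{Methodology}\label{sec:method}

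We begin with the model, then give the algorithm, and then state upper and lower bounds.

\subsection{Weighted Bipartite DCBM}

Let $K,L\ge2$. The rows have labels $z\in\{1,\dots,K\}^n$ and the columns have labels $w\in\{1,\dots,L\}^m$. The entries of the adjacency matrix are independent, with
\[
A_{ij}\sim\Poi(\theta_i\gamma_jB_{z_iw_j}).
\]
The vectors $\theta\in(0,\infty)^n$, $\gamma\in(0,\infty)^m$ and the $K\times L$ matrix $B$ are unknown. We view $A$ as a multigraph with $A_{ij}$ edges between $i$ and $j$. For an estimate $\hat z$, let $\err(\hat z)$ be the number of wrong row labels, minimized over permutations of the communities. We state all results for rows. Applying them to $A^\top$ gives the results for columns.

\subsection{Algorithm}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Distances between probability vectors are measured in the maximum norm.

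The algorithm uses one operation three times. To apply $\Cut(h,H)$ to a node with $D$ edges, order these edges at random and form $\lfloor D/h\rfloor$ disjoint blocks of $h$ consecutive edges. Then keep each block independently with probability $\min(1,D/H)$.

\begin{algo}[Bi-TAG]
The inputs are $A$ and $K$. Send each edge independently and uniformly to one of five layers. Let $D_i$ be the degree of row $i$ in layer 1. Consider all tuples $\xi=(h,\rho,\tau,\sigma,M)$ with entries in $\{1,2,4,\dots\}$ such that $2\le h\le D_{\max}$, $M\ge K$, and $\rho,\tau,\sigma,M$ are at most the squared number of edges in layer 2. Put $\ell_\xi=\max(D_{\max}/h,\rho,\tau,\sigma,M^6)$. Run Steps 1--4 for each tuple.
\begin{enumerate}
\item \emph{Copies.} Apply $\Cut(h,\rho h)$ to each row in layer 1, and create one copy of the row for each kept block. Let $N$ be the total number of copies. In layers 2 and 3, pass each edge of row $i$ to at most one of its copies, choosing each copy with probability $h/D_i$. Discard the other edges.

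\item \emph{Classes.} Apply $\Cut(2,\tau)$ to each column in layer 2. Each kept block is an ordered pair of copies. Let $G_{uv}$ count the pairs $(u,v)$, and let $W=\sum_{u,v}G_{uv}$. Drop $\xi$ if $N<K$ or $W=0$. Let $\widehat X$ minimize $\|X-N^2G/W\|_F^2$, up to an additive error of $1$, over positive semidefinite $X$ with all $X_{uu}\le M$. Choose $K$ rows of $\widehat X$ as centers so as to minimize the $k$-means cost. Assign each copy to its nearest center, which gives $K$ classes.

\item \emph{Tags.} Let $Y_{ja}$ be the number of layer-3 edges between column $j$ and copies of class $a$. Put $g_{ja}=Y_{ja}/\max(\tau,\sum_{b}Y_{jb})$. To \emph{tag} a layer, give each edge of column $j$ the tag $a$ with probability $g_{ja}$, and discard it with the remaining probability.

\item \emph{Validation.} Tag layer 4, and let $E_i$ be the number of tagged edges of row $i$. Apply $\Cut(M^3,\sigma)$ to these edges at each row. Let $Q$ be the number of kept blocks, and represent each block by its vector of relative tag frequencies. Accept $\xi$, with score $M^{-5}\sum_iE_i$, if both of the following hold:
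\begin{enumerate}
\item[(a)] $M^4Q\ge\max(\ell_\xi,\max_iE_i)$;
\item[(b)] there are kept blocks $\hat p_1,\dots,\hat p_K$, pairwise more than $8/M$ apart, each of which is within $2/M$ of at least $Q/M$ kept blocks.
\end{enumerate}

\item \emph{Labels.} Take an accepted tuple of largest score, and use its $g$ to tag layer 5. Let $\hat z_i$ be the index of the $\hat p_a$ nearest to the relative tag frequencies of row $i$. Put $\hat z_i=1$ if no tuple is accepted or row $i$ has no tagged edge.
\end{enumerate}
\end{algo}

\begin{remark}
The number of tuples is polylogarithmic in the total weight $\sum_{i,j}A_{ij}$. For fixed $K$, the running time is therefore polynomial in $n$, $m$ and the total weight. As in SCORE, taking ratios in Step 5 cancels $\theta_i$. The tags need not estimate the column labels, which may be unrecoverable.
\end{remark}

\subsection{Theoretical Property}

Fix $0<\delta\le1/\{2\max(K,L)\}$. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\delta,K,L)$. We first state the assumption on $B$.

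\begin{assumption}\label{as:B}
All entries of $B$ lie in $[\delta,1]$. Moreover, $\|B^\top u\|\ge\delta\|u\|$ and $\|Bv\|\ge\delta\|v\|$ for all vectors $u,v$ with at most two nonzero entries.
\end{assumption}

A fixed positive matrix satisfies this for some $\delta$ exactly when no two rows and no two columns are proportional. That condition is needed for identifiability, since otherwise a change of label can be absorbed into a heterogeneity parameter; see also \citet{ZHZ}. Compared with \citet{XPZ}, we exclude zero entries, but we do not require full rank.

The functions in \eqref{eq:TS} are concave, nondecreasing and bounded, and they vanish at $0$. We call a sum over rows, or over columns, \emph{balanced} if every community contributes at least a fraction $\delta$ of it. The next definition uses a large constant $\Lambda=\Lambda(\delta,K,L)$, which is fixed in Appendix~\ref{app:good}.

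\begin{definition}
A pair $s,t>0$ is \emph{admissible} if $T(s)$ and $S(t)$ are balanced, $t\le T(s)$, and
\begin{equation}\label{eq:adm}
\sum_{i:\ \theta_iS(t)<\Lambda}\theta_i\min(1,s\theta_i)\le\frac\delta2\,T(s).
\end{equation}
\end{definition}

The intuition is as follows. Suppose that rows of total $\theta$-weight $t$ have known labels. Column $j$ meets one of them with probability of order $\min(1,t\gamma_j)$, so the columns that inherit information have total weight about $S(t)$. Row $i$ has about $\theta_iS(t)$ edges to those columns. Admissibility says that the rows with many such edges again have total weight at least of order $t$. These rows may be a vanishing part of the network, both in number and in weight.

The first proposition shows that an admissible pair produces a tuple with a high score.

\begin{proposition}\label{prop:good}
Let Assumption~\ref{as:B} hold and let $(s,t)$ be admissible. With probability at least $1-C\exp\{-c\,\theta_{\max}S(t)\}$, some tuple is accepted with score at least $c\|\theta\|_1S(t)$.
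\end{proposition}

The proof is given in Appendix~\ref{app:good}. The second proposition shows that a high score can be trusted, whichever tuple attains it.

\begin{proposition}\label{prop:safe}
Let Assumption~\ref{as:B} hold. Let $\mathcal E_v$ be the event that some tuple is accepted with score at least $v\|\theta\|_1$. There is a random permutation $\pi$ of $\{1,\dots,K\}$ such that
\[
\PP\{\mathcal E_v\text{ and }\hat z_i\ne\pi(z_i)\}\le Ce^{-c\theta_iv}\qquad\text{for all }v>0\text{ and all }i.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:safe}. Taking $v=cS(t)$ and adding the two failure probabilities gives our upper bound.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:B} hold, and let $n,m,\theta,\gamma,z,w$ be arbitrary. There is a random permutation $\pi$ such that, for every admissible pair $(s,t)$ and every row $i$, Bi-TAG satisfies
\[
\PP\{\hat z_i\ne\pi(z_i)\}\le C\exp\{-c\,\theta_iS(t)\}.
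\]
\end{theorem}

The algorithm does not know $(s,t)$, so it adapts to the best admissible pair. The bound has no logarithmic factor and no additive failure probability.

We turn to the lower bound. Define
\[
s_*=\inf\{s>0:\ 2S(2T(s))\le s\}.
\]
The ratio $2S(2T(s))/s$ is nonincreasing and goes from $4\|\theta\|^2\|\gamma\|^2$ to $0$. Hence $s_*=0$ if $\|\theta\|\|\gamma\|\le1/2$, and otherwise $s_*$ is the positive solution of $s=2S(2T(s))$. Since labels are defined only up to permutation, we consider the problem of testing whether two given rows share a community. A set of label pairs $(z,w)$ is \emph{typical} if it contains at least a fraction $1-1/(2K)$ of all label pairs. We say that $B$ has \emph{constant margins} if its row sums are equal and its column sums are equal.

\begin{theorem}\label{thm:lower}
Let $B\in[0,1]^{K\times L}$ have constant margins, let $n,m,\theta,\gamma$ be arbitrary, and let $\mathcal C$ be typical. For $i\ne i'$, consider any test of whether $z_i=z_{i'}$, even one that knows $\theta,\gamma$ and $B$. Its error probability, averaged over $(z,w)\in\mathcal C$, is at least
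\[
\frac1{2K}\exp\{-5-5s_*\min(\theta_i,\theta_{i'})\}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. In particular, if $\|\theta\|\|\gamma\|\le1/2$, then no pair of rows can be resolved, however large their degrees. Sharp detection thresholds of this kind in special models appear in \citet{FP} and \citet{GLM}.

\begin{remark}\label{rem:typ}
Constant margins are a normalization. By \citet{Sink}, any positive $B$ can be given constant margins by rescaling its rows and columns. Under Assumption~\ref{as:B} the factors can be taken in $[\delta,1]$, and they can be absorbed into $\theta$ and $\gamma$.

Balance is typical unless one node dominates. Put $K'=\max(K,L)$, and call a sum \emph{diffuse} if no term exceeds a fraction $\eta=1/(24K'^3)$ of it. By Chebyshev's inequality, a diffuse sum is unbalanced for at most a fraction $4K'^2\eta\le1/(6K)$ of the label pairs. So the label pairs that balance three given diffuse sums form a typical set.
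\end{remark}

The two bounds match when the map $\Psi=S\circ T$ grows sublinearly around the fixed point.

\begin{theorem}\label{thm:match}
There is $C_0=C_0(\delta,K,L)$ with the following property. Let Assumption~\ref{as:B} hold and let $s_*>0$. Put $s_0=s_*/C_0$, $t_0=T(s_0)$ and $s_1=S(t_0)$. Let $\mathcal C$ be the set of label pairs for which $T(s_0)$, $S(t_0)$ and $T(s_1)$ are balanced. Suppose that the fixed point is \emph{stable}, meaning that
\begin{equation}\label{eq:stable}
\Psi(xs_0)\le\delta^{-1}x^{1-\delta}\,\Psi(s_0)\qquad\text{for all }x\ge1.
\end{equation}
\begin{enumerate}
\item[(i)] For all $i\ne i'$ there is a test of whether $z_i=z_{i'}$, which may depend on $\theta$ and $\gamma$, whose error probability is at most $C\exp\{-c\,s_*\min(\theta_i,\theta_{i'})\}$ throughout $\mathcal C$.
\item[(ii)] If \eqref{eq:stable} holds with $T$ in place of $\Psi$, then Bi-TAG satisfies $\PP\{\hat z_i\ne\pi(z_i)\}\le Ce^{-c\theta_is_*}$ for all $i$, throughout $\mathcal C$.
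\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:match}. The hypothesis of (ii) implies \eqref{eq:stable}, because $S(yt)\le yS(t)$ for $y\ge1$. If the three sums are diffuse and $B$ has constant margins, Theorems~\ref{thm:lower} and~\ref{thm:match} identify the minimax error exponent over $\mathcal C$ as $s_*\min(\theta_i,\theta_{i'})$, up to constants.

\section{Three Scenarios}\label{sec:scen}

The corollaries of this section are proved in Appendix~\ref{app:cor}.

\subsection*{Scenario 1: Arbitrary Sparsity and Sample Sizes}

For the number of misclustered nodes, neither admissibility nor stability has to be assumed.

\begin{corollary}\label{cor:count}
Let Assumption~\ref{as:B} hold, and put $\bar S=\sum_j\gamma_j\min(1,\gamma_j\|\theta\|_1)$. If the sums $\|\theta\|_1$ and $\bar S$ are balanced, then Bi-TAG satisfies
\[
\E\,\err(\hat z)\le C\sum_{i=1}^n\exp(-c\,\theta_i\bar S).
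\]
Conversely, suppose that both sums are diffuse and $B$ has constant margins. Then every estimator $\tilde z$ has $\E\,\err(\tilde z)\ge c\sum_i\exp(-20\,\theta_i\bar S)$ for some labels that balance both sums.
\end{corollary}

For example, if $\theta_i\gamma_j\asymp p$, the exponent is of order $mp\min(1,np)$. This agrees in order with the rates of \citet{ZA} and \citet{BT} in their respective regimes. The rows are clustered consistently as soon as $mp\to\infty$ and $p\sqrt{nm}\to\infty$, whereas \eqref{eq:old} requires $p\min(n,m)\gg\log(nm)$.

\subsection*{Scenario 2: The Setting of Bi-SCORE}

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{as:B} hold, and let the sums $\|\theta\|^2$ and $\|\gamma\|^2$ be balanced. Then Bi-TAG satisfies
\[
\PP\{\err(\hat z)>0\}\le Cne^{-cJ},\qquad J=\theta_{\min}\|\gamma\|^2\min\Big(\frac1{\gamma_{\max}},\frac{\|\theta\|^2}{\theta_{\max}}\Big).
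\]
Under \eqref{eq:old}, for every fixed $r>0$ and all large $n,m$, every row and every column is clustered correctly with probability at least $1-(nm)^{-r}$.
\end{corollary}

The balance condition here is the one used by \citet{XPZ}. When $\theta_i\gamma_j\asymp p$, the rows are recovered exactly, with probability tending to one as $n\to\infty$, once $p\ge C\max\{\log(n)/m,\sqrt{\log(n)/(nm)}\}$. For binary edges, the conditions of \citet{Qing} require $p\gg\log(n+m)\max\{1/m,1/\sqrt{nm}\}$.

\subsection*{Scenario 3: Scale-Free Degrees}

Fix $\alpha,\beta\in(1/2,1)$, which corresponds to degree exponents between 2 and 3. Let
\[
\theta_i=q^{-1/2}(q/i)^\alpha,\qquad\gamma_j=q^{-1/2}(q/j)^\beta,
\]
where $q$ sets the overall density. In this scenario constants may also depend on $\alpha$ and $\beta$.

\begin{corollary}\label{cor:power}
Let Assumption~\ref{as:B} hold and let $C\le q\le\min(n,m)$. There is a typical set $\mathcal C$ on which Bi-TAG satisfies
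\[
\PP\{\hat z_i\ne\pi(z_i)\}\le C\exp\{-c(q/i)^\alpha\}\qquad\text{for all }i.
\]
If $B$ has constant margins and $i'<i$, then every test of whether $z_i=z_{i'}$ has error probability at least $c\exp\{-C(q/i)^\alpha\}$ somewhere on $\mathcal C$.
\end{corollary}

The optimal exponent does not depend on $n$ or $m$, and the number of rows that can be classified is of order $q$. By contrast, when $n=m$,
\[
\theta_i\|\gamma\|_1\asymp(q/i)^\alpha(n/q)^{1-\beta},\qquad\theta_i\bar S\asymp(q/i)^\alpha(n/q)^{(1-\alpha)(1-\beta)/\beta}.
\]
These are the exponents suggested by revealing all column labels and all other row labels, respectively. Both are too large by a power of $n/q$. A row can thus have polynomially large degree and still be impossible to classify. There is no conflict with Corollary~\ref{cor:count}, whose sum is of order $n$ when $n\gg q$.

\section{Discussion}\label{sec:disc}

We have shown that the reliability of a node's label in the weighted bipartite DCBM is governed by a fixed point of the heterogeneity parameters on the two sides. Bi-TAG needs no knowledge of these parameters. It attains the optimal number of errors at every sparsity level, and the optimal node-wise exponent in scale-free networks, in both cases up to constants in the exponent.

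Several questions remain. First, our constants are not sharp and may be large, and we have not tested the algorithm numerically. Second, Theorem~\ref{thm:match} excludes nearly linear maps $\Psi$, which arise for example when $\alpha=\beta=1/2$. The lower bound still holds there, but we have no matching node-wise upper bound. Third, we use Poisson splitting and positive interactions, and we keep $K$ and $L$ fixed. Other weight distributions and growing numbers of communities would need further arguments.

\appendix
\section{Proofs}

We use throughout that independent splitting of Poisson counts gives independent Poisson counts. In particular, the five layers are independent networks with mean $\E A/5$.

\subsection{Proof of Proposition~\ref{prop:good}}\label{app:good}

We need two lemmas, which are proved in Appendices~\ref{app:cut} and~\ref{app:tag}. The first controls the operation $\Cut$.

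\begin{lemma}\label{lem:cut}
Apply $\Cut(h,H)$, with $h\ge2$ and $H\ge1$, to nodes with independent degrees $D_i\sim\Poi(x_i)$. Let $R_i$ be the number of blocks kept at node $i$, and put $\Phi=\sum_i(x_i/h)\min(1,x_i/H)$.
\begin{enumerate}
\item[(i)] $\PP(\sum_iR_i\ge30\Phi)\le e^{-\Phi}$.
\item[(ii)] If $h=2$, or if all $x_i\ge30h$, then $\PP(\sum_iR_i\le c\Phi)\le e^{-c\Phi}$ for an absolute $c>0$.
\item[(iii)] For $\eps\in(0,1)$ there is $h_0(\eps)$ such that, if $h\ge h_0(\eps)$, then with probability at least $1-e^{-\eps\Phi}$,
\[
\sum_{i:R_i>0}R_i|x_i/D_i-1|\le\eps\sum_iR_i+2\eps\Phi .
\]
\end{enumerate}
\end{lemma}

The second controls the tags.

\begin{lemma}\label{lem:tag}
Let $f$ be a probability vector and let $Y_a\sim\Poi(xf_a)$, $a\le K$, be independent. For $\tau\ge1$ put $g_a=Y_a/\max(\tau,\sum_bY_b)$ and $\kappa=\min(1,x/\tau)$. Then $\E g_a=\bar\kappa f_a$, where $\bar\kappa\in[\kappa/4,\kappa]$ does not depend on $a$, and
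\[
\log\E\exp\{\lambda x(g_a-\E g_a)\}\le16K^2\lambda^2x\kappa\qquad\text{for }|\lambda|\le1/(4K).
\]
\end{lemma}

We fix a large power of two $M$, put $\eps=M^{-2}$, and then take $\Lambda$ large in terms of $M$. We choose them so that the argument applies to both $A$ and $A^\top$. In this proof, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $M$ or $\Lambda$.

Call a matrix $P$ \emph{separated} if $\|P^\top v\|\gtrsim\|v\|$ for all $v$ with at most two nonzero entries. Let $\Delta$ be diagonal with entries $\asymp1$. Both $B$ and $B^\top$ are separated, and multiplication by such a $\Delta$ on either side preserves the property. The matrix $B\Delta B^\top$ is also separated, because
\[
\|v\|\,\|B\Delta B^\top v\|\ge v^\top B\Delta B^\top v\gtrsim\|B^\top v\|^2\gtrsim\|v\|^2.
\]
If $P$ is separated with entries $\asymp1$, the same is true of $P+O(1/M)$. The rows of such a matrix are at mutual distance $\gtrsim1$, and remain so after each is normalized to sum to one.

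\paragraph{Choice of the tuple.}
Call row $i$ \emph{strong} if $\theta_iS(t)\ge\Lambda$. Admissibility gives
\begin{equation}\label{eq:strong}
\sum_{i\text{ strong},\ z_i=k}\theta_i\min(1,s\theta_i)\ge\frac\delta2T(s)\ \text{ for all }k,\qquad S(t)\text{ is balanced}.
\end{equation}
We adjust $(s,t)$ in three moves that preserve \eqref{eq:strong}. First, if $s<1/\theta_{\max}$, raise $s$ to this value. Second, if $t<\min\{T(s),1/\gamma_{\max}\}$, raise $t$ to this value. Each of these moves multiplies all terms of one sum by a common factor, and strong rows stay strong. Third, if $s>S(t)/\Lambda$, lower $s$ to this value, which is at least $1/\theta_{\max}$ because a strong row exists. The terms of the strong rows do not change, so $T(s)$ keeps at least a fraction $\delta/2$ of its value.

Write $T$ and $S$ for the final values of $T(s)$ and $S(t)$. Then $S$ is at least its original value, $T$ is at least $\delta/2$ times its original value, and
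\begin{equation}\label{eq:ranges}
\theta_{\max}\le T,\qquad\Lambda\le S/s\le TS,\qquad\delta/2\le T/t\le TS.
\end{equation}
Indeed, $s\ge1/\theta_{\max}$ gives $T\ge\theta_{\max}\ge1/s$. For the last inequality, either $t\ge T$, or $t\ge1/\gamma_{\max}$ and hence $S\ge1/t$.

Call an event \emph{likely} if, given the earlier steps, it fails with probability at most $Ce^{-cTS}$, where $c$ and $C$ may depend on $M$ and $\Lambda$. By \eqref{eq:ranges} it suffices to show that the conclusion is likely. We may assume $TS\ge\Lambda^2$, since otherwise every event is likely.

Let $h,\rho,\tau,\sigma$ be the largest powers of two not exceeding
\[
\frac{\delta\Lambda\|\gamma\|_1}{150S},\qquad\frac S{\Lambda s},\qquad\frac{2T}{\delta t},\qquad\frac Ss,
\]
respectively. All are at least $1$, and $h\gtrsim\Lambda$ because $S\le\|\gamma\|_1$. We analyze Steps 1--4 for $\xi=(h,\rho,\tau,\sigma,M)$, and check at the end that the algorithm considers this tuple.

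\paragraph{Step 1.}
The mean of $D_i$ is $x_i=\theta_i\mu_{z_i}$, where $\mu_k=\frac15\sum_j\gamma_jB_{kw_j}$ lies between $\delta\|\gamma\|_1/5$ and $\|\gamma\|_1/5$. Strong rows have $x_i\ge30h$, and every row satisfies
\[
(x_i/h)\min\{1,x_i/(\rho h)\}\asymp(S/\Lambda)\,\theta_i\min(1,s\theta_i).
\]
For a copy $u$ of row $i$, put $z_u=z_i$ and $r_u=x_i/D_i$. Let $N_k$ be the number of copies with $z_u=k$. Apply Lemma~\ref{lem:cut}(i) and (iii) to all rows, and (ii) to the strong rows of each community. By \eqref{eq:strong}, it is likely that
\begin{equation}\label{eq:copies}
N_k\asymp N\asymp TS/\Lambda\ \text{ for all }k,\qquad\sum_u|r_u-1|\lesssim\eps N.
\end{equation}

Condition on such an outcome, and put $\omega_k=h/(5\mu_k)\asymp T/N$. In each of layers 2 and 3, the numbers of edges between copies $u$ and columns $j$ are independent Poisson variables with means $r_u\omega_{z_u}\gamma_jB_{z_uw_j}$. So a column $j$ with $w_j=l$ has degree $\Poi(\gamma_j\nu_l)$, and given this degree its endpoints are independent with law $f_l$, where
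\[
\nu_l=\sum_ur_u\omega_{z_u}B_{z_ul}\asymp T,\qquad f_l(u)=\frac{r_uF_{z_ul}}N,\qquad F_{kl}=\frac{N\omega_k}{T}\,B_{kl}\,\frac T{\nu_l}.
\]
The matrix $F$ is $B$ multiplied on both sides by diagonal matrices with entries $\asymp1$.

\paragraph{Step 2.}
Let $W_l$ be the number of pairs kept at columns of community $l$. We have $\gamma_j\nu_l/\tau\asymp t\gamma_j$, and $S$ is balanced. By Lemma~\ref{lem:cut}(i) and (ii), it is likely that $W_l\asymp W\asymp TS$ for all $l$.

Condition on the column degrees and on which blocks are kept. The $W$ pairs are then independent, and $\widetilde G=N^2G/W$ has mean
\[
\E\widetilde G_{uv}=r_ur_vX^*_{uv},\qquad X^*_{uv}=\{F\,\diag(W_l/W)\,F^\top\}_{z_uz_v}.
\]
Write $\|P\|_{\infty\to1}=\max y^\top Py'$, the maximum being over $y,y'\in\{-1,1\}^N$. Each $y^\top Gy'$ is a sum of $W$ independent signs. By Hoeffding's inequality,
\[
\PP(\|\widetilde G-\E\widetilde G\|_{\infty\to1}>\eps N^2)\le4^Ne^{-\eps^2W/2}\le e^{-\eps^2W/4},
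\]
where the second step uses $W/N\asymp\Lambda$. Also $\sum_{u,v}|r_ur_v-1|\lesssim\eps N^2$ by \eqref{eq:copies}. Hence it is likely that $\|\widetilde G-X^*\|_{\infty\to1}\lesssim\eps N^2$.

Grothendieck's inequality \citep[see][]{GV} gives $|\langle P,X\rangle|\le2M\|P\|_{\infty\to1}$ for every square matrix $P$ and every positive semidefinite $X$ with diagonal at most $M$. The matrix $X^*$ is positive semidefinite with entries $\lesssim1$, so it is feasible in Step 2. Expanding $\|\widehat X-\widetilde G\|_F^2\le\|X^*-\widetilde G\|_F^2+1$ gives
\[
\|\widehat X-X^*\|_F^2\le2\langle\widetilde G-X^*,\widehat X-X^*\rangle+1\le8M\|\widetilde G-X^*\|_{\infty\to1}+1\lesssim N^2/M,
\]
where the last step uses $N\gtrsim\Lambda$.

We now use the standard $k$-means argument \citep{LR}. The rows of $X^*$ are equal within a community. By separation and $N_k\asymp N$, the least distance $d_0$ between rows of different communities satisfies $d_0\gtrsim\sqrt N$. Choosing in each community the row of $\widehat X$ closest to its target gives $k$-means cost at most $4\|\widehat X-X^*\|_F^2$. So the matrix $\bar X$ of fitted centers satisfies $\|\bar X-X^*\|_F\le3\|\widehat X-X^*\|_F$. All but $O(N/M)$ copies therefore have a fitted center at distance less than $d_0/2$ from their row of $X^*$. These copies meet every community, and those from different communities have different centers. As there are only $K$ centers, their classes equal their communities after relabeling. With \eqref{eq:copies}, this yields
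\begin{equation}\label{eq:class}
\bar f_{la}:=\sum_{u\text{ in class }a}f_l(u)=F_{al}\,N_a/N+O(1/M).
\end{equation}

\paragraph{Step 3.}
For $w_j=l$, apply Lemma~\ref{lem:tag} with $x=\gamma_j\nu_l$ and $f_a=\bar f_{la}$. Here $\kappa_j\asymp\min(1,t\gamma_j)$, so $S_l:=\sum_{w_j=l}\gamma_j\bar\kappa_j\asymp S$. The columns are independent. Chernoff's bound, with $\lambda$ a small multiple of $\pm\eps$, shows that it is likely that
\[
\Big|\sum_{w_j=l}\gamma_jg_{ja}-S_l\bar f_{la}\Big|\le\eps S\qquad\text{for all }l,a.
\]
Given $g$, the numbers of edges of row $i$ with tag $a$ in layer 4, or in layer 5, are independent Poisson variables with means $\theta_iP_{z_ia}$, where
\begin{equation}\label{eq:rates}
P_{ka}=\frac15\sum_j\gamma_jB_{kw_j}g_{ja}.
\end{equation}
Let the \emph{profile} $p_k$ be the $k$th row of $P$, normalized to sum to one. By \eqref{eq:class},
\[
5P/S=B\,\diag(S_l/S)\,F^\top\diag(N_a/N)+O(1/M).
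\]
This matrix is separated with entries $\asymp1$. So the profiles are at mutual distance $\gtrsim1$, and $\E E_i\asymp\theta_iS$.

\paragraph{Step 4.}
Given the $E_i$ and the choice of kept blocks, these blocks are independent, and a block of row $i$ consists of $M^3$ independent draws from $p_{z_i}$. Call it \emph{stray} if its frequency vector is more than $1/M$ from $p_{z_i}$. By Hoeffding's inequality and $M\ge K$, this has probability at most $2Ke^{-2M}\le1/(2M)$. Call the tuple \emph{sound} if fewer than $Q/M$ kept blocks are stray. The multiplicative Chernoff bound gives
\begin{equation}\label{eq:sound}
\PP(\xi\text{ is not sound}\mid g,E_1,\dots,E_n,Q)\le e^{-Q/(6M)}.
\end{equation}
Note that \eqref{eq:rates} and \eqref{eq:sound} hold for every tuple.

For our tuple, strong rows have $\E E_i\gtrsim\Lambda$, and hence $\E E_i\ge30M^3$. Moreover $\E E_i/\sigma\asymp s\theta_i$ for all rows. By Lemma~\ref{lem:cut} and \eqref{eq:strong}, it is likely that $Q\asymp TS/M^3$ and that each community supplies $\asymp Q$ kept blocks, which is more than $2Q/M$. By \eqref{eq:sound}, soundness is also likely. Choosing one block that is not stray from each community then verifies condition (b).

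A node with $D\ge H$ keeps all its blocks under $\Cut(h,H)$. Therefore
\[
D_{\max}/h\le\max(\rho,N+1),\qquad\max_iE_i\le\max\{\sigma,M^3(Q+1)\}.
\]
With \eqref{eq:ranges} and $M^6\le\Lambda$, this gives $\max(\ell_\xi,\max_iE_i)\lesssim TS$. Since $M^4Q\gtrsim M\,TS$, condition (a) holds.

The algorithm considers $\xi$, because $N\ge1$ forces $h\le D_{\max}$, and $\ell_\xi\lesssim W$ together with $W\gtrsim\Lambda^2$ gives $\ell_\xi\le W^2$. Finally, $\sum_iE_i$ is Poisson with mean $\asymp\|\theta\|_1S\ge TS$. So it is likely that the score is $\gtrsim M^{-5}\|\theta\|_1S$. \qed

\subsection{Proof of Proposition~\ref{prop:safe}}\label{app:safe}

Condition on layers 1--3 and on Steps 1--3 for all tuples. This fixes the set of tuples, and for each of them $\ell_\xi$ and $\Gamma_\xi=\sum_{j,a}\gamma_jg_{ja}$. By \eqref{eq:rates}, the mean of $E_i$ lies between $\delta\theta_i\Gamma_\xi/5$ and $\theta_i\Gamma_\xi/5$. Call $\xi$ \emph{small} if $\Gamma_\xi<M^5v/2$. Since $\ell_\xi\ge M^6$, we have $\ell_\xi/M^5\ge\ell_\xi^{1/6}$.

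Suppose that a small tuple is accepted with score at least $v\|\theta\|_1$. As $\sum_iE_i\ge M^3Q$, we then have
\[
\sum_iE_i\ge y:=\max(M^5v\|\theta\|_1,\ \ell_\xi/M).
\]
The left side is Poisson with mean at most $y/10$. So this event has probability at most $(e/10)^y\le\exp\{-(\ell_\xi^{1/6}+v\theta_{\max})/2\}$.

Now let $\xi$ be a tuple that is not small, and let $\theta_{i_0}=\theta_{\max}$. By \eqref{eq:sound} and condition (a), the probability that $\xi$ is accepted but not sound is at most
\[
\E\exp\Big(-\frac{\ell_\xi+E_{i_0}}{12M^5}\Big)\le\exp\Big(-\frac{\ell_\xi^{1/6}}{12}-\frac{\delta v\theta_{\max}}{240}\Big).
\]
For $y\ge1$, at most $(1+\log_2y)^5$ tuples have $\ell_\xi\le y$. Hence $\sum_\xi\exp(-\ell_\xi^{1/6}/12)$ is bounded by an absolute constant. On $\mathcal E_v$, outside an event of probability $Ce^{-cv\theta_{\max}}$, the selected tuple is therefore sound and not small.

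If the selected tuple is sound, each $\hat p_a$ is within $2/M$ of a block that is not stray, and so within $3/M$ of a profile. Two of the $\hat p_a$ cannot be this close to the same profile. Thus each $p_k$ is within $3/M$ of exactly one $\hat p_{\pi(k)}$, which defines $\pi$. In all other cases let $\pi$ be the identity. This definition does not involve $v$.

For a sound tuple, $\hat z_i=\pi(z_i)$ whenever the layer-5 frequencies of row $i$ are within $1/M$ of $p_{z_i}$. Layer 5 is independent of the selection. If the selected tuple is not small, the number $E_i'$ of tagged layer-5 edges of row $i$ is Poisson with mean at least $\delta\theta_iM^5v/10$. By Hoeffding's inequality, the conditional error probability is at most
\[
2K\,\E\exp(-2E_i'/M^2)\le2K\exp(-\delta\theta_iv/10).
\]
This proves the proposition, and with it Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

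Assume $\theta_i\le\theta_{i'}$, and draw all labels independently and uniformly. We generate $A$ in two stages. First draw a multigraph $\bar A$ with independent entries $\bar A_{uj}\sim\Poi(\theta_u\gamma_j)$, independently of the labels. Then keep each edge between $u$ and $j$ with probability $B_{z_uw_j}$. Let $\mathcal T$ be the event that the component of $i$ in $\bar A$ is a tree that does not contain $i'$. A double edge counts as a cycle.

Given $(\bar A,A)$, the posterior law of the labels has one factor for each edge of $\bar A$, equal to $B_{z_uw_j}$ or $1-B_{z_uw_j}$. So different components are independent. Both kinds of factor have constant margins. On a tree, summing out leaves one at a time therefore shows that the label of the root is uniform. Hence, on $\mathcal T$, the posterior probability of $z_i=z_{i'}$ is $1/K$, and any test errs with conditional probability at least $1/K$. Since $\mathcal T$ is independent of the labels,
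\[
\PP\{\text{error and }(z,w)\in\mathcal C\}\ge\PP(\mathcal T)\Big(\frac1K-\frac1{2K}\Big).
\]
The left side is at most the average error over $\mathcal C$. It remains to show that $\PP(\mathcal T)\ge e^{-5-5s\theta_i}$ for every $s>s_*$.

Put $t=2T(s)$, so that $2S(t)\le s$. Call row $u$ \emph{light} if $s\theta_u\le1$, and column $j$ light if $t\gamma_j\le1$. Call the other nodes \emph{heavy}. Let $a$ be the sum of $\theta_u^2$ over light rows, and $b$ the sum of $\gamma_j^2$ over light columns. By \eqref{eq:TS}, the heavy rows have total weight at most $t/2$, the heavy columns have total weight at most $s/2$, and
\[
a\le t/(2s),\qquad b\le s/(2t),\qquad ab\le1/4.
\]
Put $x=\max(1,s\theta_i)$. We have $\theta_i^2\le a$ if $i$ is light, and $\theta_i\le t/2$ if $i$ is heavy. In both cases,
\begin{equation}\label{eq:root}
\theta_i^2b\le x/4,\qquad\theta_i\gamma_j\le1/2\ \text{ for every light column }j.
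\end{equation}

An \emph{obstruction} is a walk from $i$ along at least two distinct edges, whose interior nodes are distinct, light and different from $i$, and whose last node is heavy, or is $i'$, or was visited before. We identify it by its sequence of nodes. Suppose that $\bar A$ has no obstruction and no edge from $i$ to a heavy column. Then the component of $i$ contains no other heavy node and does not contain $i'$. It has no cycle either, since a shortest path to a cycle followed by that cycle would be an obstruction. So $\mathcal T$ holds.

The probability that an obstruction is present is at most the product of $\theta_u\gamma_j$ over its edges. By \eqref{eq:root} applied to its first edge, it is also at most $1/2$. In the product, each node contributes its parameter raised to its degree in the walk. We sum over obstructions according to the last node. We use $\sum_{r\ge0}(ab)^r\le2$, and bound the sums of cubes over light rows and light columns by $a^{3/2}$ and $b^{3/2}$. This gives
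\[
\begin{array}{ll}
\text{a heavy row other than }i:&\theta_i\cdot2b\cdot t/2\le x/2,\\
\text{a heavy column}:&\theta_i\cdot2ab\cdot s/2\le x/4,\\
i'\text{, if it is light}:&\theta_i\cdot2b\cdot\theta_{i'}\le ab\le x/4,\\
i\text{ itself}:&\theta_i^2\cdot2b\le x/2,\\
\text{an earlier interior column}:&2\theta_i\cdot b^{3/2}\cdot2a\le x/2,\\
\text{an earlier interior row}:&2\theta_ib\cdot a^{3/2}\cdot2b\le x/4.
\end{array}
\]
In the third line $i$ is light too, so $2\theta_i\theta_{i'}\le a$. The last three lines use \eqref{eq:root}. The total is at most $9x/4$.

By the inequality of \citet{Harris}, the probability of an intersection of decreasing events of independent variables is at least the product of their probabilities. The absence of a given obstruction is such an event. So is the absence of edges from $i$ to heavy columns, which has probability at least $e^{-x/2}$. Since $1-p\ge e^{-2p}$ for $p\le1/2$, we get
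\[
\PP(\mathcal T)\ge e^{-x/2-9x/2}\ge e^{-5-5s\theta_i}.
\]
Letting $s$ decrease to $s_*$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:match}}\label{app:match}

By concavity and \eqref{eq:stable}, $C_0s_0=s_*\le4\Psi(C_0s_0)\le4\delta^{-1}C_0^{1-\delta}s_1$. Hence $y:=s_1/s_0\ge\delta C_0^\delta/4$, which is as large as we wish when $C_0$ is large. In particular $s_1\ge s_*/C_0$. Put $t_1=T(s_1)$.

\emph{Case 1: $t_1\le\delta yt_0/(2\Lambda)$.} A row with $\theta_is_1<\Lambda$ satisfies $s_1\theta_i\le\Lambda\min(1,s_1\theta_i)$. Such rows therefore contribute at most $(\Lambda s_0/s_1)T(s_1)\le\delta t_0/2$ to $T(s_0)$. So $(s_0,t_0)$ is admissible. Theorem~\ref{thm:upper} gives the bound in (ii), and comparing $\hat z_i$ with $\hat z_{i'}$ gives (i). Under the hypothesis of (ii) we have $t_1\le\delta^{-1}y^{1-\delta}t_0$, so this case applies.

\emph{Case 2: $t_1>\delta yt_0/(2\Lambda)$.} In the same way, the columns with $\gamma_jt_1<\Lambda$ contribute to $S(t_0)$ at most
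\[
\frac{\Lambda t_0}{t_1}S(t_1)\le\frac{2\Lambda^2}{\delta y}\Psi(ys_0)\le\frac{2\Lambda^2}{\delta^2y^\delta}S(t_0)\le\frac\delta2S(t_0).
\]
So $(t_0,s_1)$ is admissible for $A^\top$. Run Steps 1 and 2 on $A^\top$ with the tuple of Appendix~\ref{app:good}, which does not depend on the labels. With probability at least $1-Ce^{-cs_1t_1}$, this gives column copies in $L$ classes that satisfy the transposed forms of \eqref{eq:copies} and \eqref{eq:class}.

In layer 3, row $i$ then has a Poisson number of edges to these copies, with mean $\gtrsim\theta_is_1$. Their classes are independent draws from a law determined by $z_i$. By \eqref{eq:class} and the separation of $B$, these $K$ laws are at mutual distance at least some $c_1=c_1(\delta,K,L)$. Declare $z_i=z_{i'}$ when the class frequencies of the two rows are within $c_1/2$. By Hoeffding's inequality, the error probability is at most
\[
Ce^{-cs_1t_1}+C\exp\{-cs_1\min(\theta_i,\theta_{i'})\}.
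\]
If $s_1\theta_i\ge1$, then $t_1\ge\theta_i$ and (i) follows. Otherwise $s_*\theta_i\le C_0$, and (i) holds by enlarging $C$. \qed

\subsection{Proofs of Corollaries~\ref{cor:count}--\ref{cor:power}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
If more than $\delta n/2$ rows have $\theta_i\bar S<\Lambda$, the claimed upper bound exceeds $n$ for large $C$. Otherwise these rows, which have the smallest parameters, carry at most a fraction $\delta/2$ of $\|\theta\|_1$. Then $(s,t)=(1/\theta_{\min},\|\theta\|_1)$ is admissible, and we sum Theorem~\ref{thm:upper} over $i$.

For the converse, $2S(2T(s))\le4\bar S$ for all $s$, so $s_*\le4\bar S$. An estimator $\tilde z$ gives a test for each ordered pair of distinct rows, and at most $2(n-1)\err(\tilde z)$ of these tests are wrong. The balanced labels are typical by Remark~\ref{rem:typ}. Summing Theorem~\ref{thm:lower} over all pairs gives the result.
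\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Take $s=1/\theta_{\max}$ and $t=\min(1/\gamma_{\max},\|\theta\|^2/\theta_{\max})$. Then $T(s)=s\|\theta\|^2\ge t$ and $S(t)=t\|\gamma\|^2$ are balanced, and $J=\theta_{\min}S(t)$. If $J\ge\Lambda$, the sum in \eqref{eq:adm} is empty, and Theorem~\ref{thm:upper} with a union bound proves the first claim. If $J<\Lambda$, it holds by enlarging $C$.

Put $\Xi=\theta_{\min}\gamma_{\min}\|\theta\|_1\|\gamma\|_1/\mathcal Z$. Since $\mathcal Z\ge\gamma_{\max}\|\theta\|_1$, we have $\theta_{\min}\|\gamma\|^2/\gamma_{\max}\ge\Xi$. Similarly $\gamma_{\min}\|\theta\|^2/\theta_{\max}\ge\Xi$. Hence $J\ge\min(\Xi,\Xi^2)$. Under \eqref{eq:old}, $\Xi/\log(nm)\to\infty$. The same argument applies to the columns.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Put $u=(1-\alpha)/\alpha$ and $v=(1-\beta)/\beta$, both in $(0,1)$. Splitting the sum defining $T$ at $i=qy^{1/\alpha}$ gives
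\[
T(y\sqrt q)\asymp\sqrt q\,\min\{y^u,(n/q)^{1-\alpha}\}\qquad\text{for }y\ge q^{-\alpha},
\]
with constants depending only on $\alpha$. The same holds for $S$ with $(\beta,v,m)$ in place of $(\alpha,u,n)$. For fixed $y$ and large $q$, the number $2S(2T(y\sqrt q))/\sqrt q$ therefore lies between $c\min(1,y)^{uv}$ and $Cy^{uv}$. It exceeds $y$ for small $y$ and is below $y$ for large $y$. So $s_*\asymp\sqrt q$ and $\theta_is_*\asymp(q/i)^\alpha$.

The display also gives $T(xs)\le C_\alpha x^uT(s)$ for $x\ge1$ and $s\ge q^{1/2-\alpha}$. Decrease $\delta$ so that $\delta\le\min(1-u,1/C_\alpha)$. For large $q$, the hypothesis of Theorem~\ref{thm:match}(ii) then holds. The three sums in that theorem are $\asymp\sqrt q$, while their terms are at most $q^{\max(\alpha,\beta)-1/2}$. They are thus diffuse for large $q$, and $\mathcal C$ is typical. Theorems~\ref{thm:match}(ii) and~\ref{thm:lower} give the two claims.
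\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Write $\Pi_x$ for a $\Poi(x)$ variable. Let $g:\{0,1,\dots\}\to[0,1]$ be nondecreasing, and put $\psi(d)=\sum_{r<d}g(r)$ and $\bar g(x)=\E g(\Pi_x)$. We claim that
\begin{equation}\label{eq:mgf}
\log\E e^{\psi(\Pi_x)}\le2x\,\bar g(ex),\qquad\log\E e^{-\psi(\Pi_x)}\le-\frac x4\,\bar g\Big(\frac x{2e}\Big).
\end{equation}
The derivative in $x$ of $\log\E e^{\pm\psi(\Pi_x)}$ is the mean of $e^{\pm g}-1$ under the law proportional to $\PP(\Pi_x=d)e^{\pm\psi(d)}$. Successive probabilities of this law have ratio $xe^{\pm g(d)}/(d+1)$. So it lies between $\Poi(x/e)$ and $\Poi(ex)$ in likelihood ratio order, and hence in stochastic order. Since $e^g-1\le2g$ and $1-e^{-g}\ge g/2$, the two derivatives are at most $2\bar g(ex)$ and $-\bar g(x/e)/2$. Integration gives \eqref{eq:mgf}. We also note that, for $H\ge1$,
\begin{equation}\label{eq:min}
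\tfrac14\min(1,x/H)\le1-\E e^{-\Pi_x/H}\le\E\min(1,\Pi_x/H)\le\min(1,x/H).
\end{equation}

By independence and Markov's inequality, it suffices to bound exponential moments for a single node. Drop its index, and put
\[
\phi=(x/h)\min(1,x/H),\qquad\chi(d)=\E(R\mid D=d)=\lfloor d/h\rfloor\min(1,d/H).
\]

(i) Take $g(r)=\min(1,r/H)/h$. We have $\min(1,r/H)\ge(r/d)\min(1,d/H)$ for $r<d$, and $\chi(d)=0$ for $d<2$. Hence $\chi\le4\psi$. By \eqref{eq:mgf} and \eqref{eq:min},
\[
\E(5/4)^R\le\E e^{\chi(D)/4}\le e^{2e\phi}.
\]
Part (i) follows because $30\log(5/4)\ge2e+1$.

(ii) Take $g(r)=\mathbf 1\{r\ge h-1\}\min(1,r/H)/(4h)$. Then $\chi\ge2\psi$, so
\[
\E e^{-R}\le\E e^{-\chi(D)/2}\le\exp\{-x\bar g(y)/4\},\qquad y=x/(2e).
\]
If $h=2$, the indicator can be omitted, and \eqref{eq:min} gives $\bar g(y)\ge\min(1,y/H)/32$. If $x\ge30h$, then $y\ge5h\ge10$, and $\PP(\Pi_y\ge y/2)\ge1/2$ by Chebyshev's inequality. This gives $\bar g(y)\ge\min\{1,y/(2H)\}/(8h)$. In both cases $\E e^{-R}\le e^{-2c\phi}$ for an absolute $c>0$, which proves (ii).

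(iii) Let $U=R|x/D-1|$ if $D\ge h$ and $|x-D|>\eps D$, and let $U=0$ otherwise. It suffices to show that $\E e^U\le1+\eps\phi$. Assume $h\ge64/\eps^2$. Consider $d\ge h$ with $|x-d|>\eps d$, and put $y=\max(x,d)$. On $\{D=d\}$ we have $U\le y/h$, and
\[
\PP(R\ge1\mid D=d)\le\chi(d)\le\phi\max(1,d/x)^2.
\]
Also $|x-d|\ge\eps y/2$ and $|x-(d-2)|\ge\eps y/4$. The Poisson tail bound $\PP(D=r)\le\exp[-(r-x)^2/\{2\max(r,x)\}]$ shows that $\PP(D=d)$ and $\PP(D=d-2)$ are both at most $e^{-\eps^2y/32}$. Since $(d/x)^2\PP(D=d)\le2\PP(D=d-2)$, summing over these $d$ gives
\[
\E e^U-1\le2\phi\sum_de^{y/h-\eps^2y/32}\le2\phi\sum_{d\ge h}e^{-\eps^2d/64}.
\]
The right side is at most $\eps\phi$ once $h$ is large in terms of $\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:tag}}\label{app:tag}

Conditioning on $\|Y\|_1$ gives $\E g_a=f_a\,\E\min(1,\Pi_x/\tau)$, and \eqref{eq:min} proves the first claim. By the triangle inequality,
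\[
\Big\|\frac Y{\max(\tau,\|Y\|_1)}-\frac{xf}{\max(\tau,x)}\Big\|_1\le\frac{2\|Y-xf\|_1}{\max(\tau,x)}.
\]
So $V=x(g_a-\kappa f_a)$ satisfies $|V|\le2\kappa\sum_b|Y_b-xf_b|$. Let $V'$ be an independent copy of $V$. Jensen's inequality and the convexity of $\cosh$ give
\[
\E e^{\lambda(V-\E V)}\le\E\cosh\{\lambda(V-V')\}\le\E\cosh(2\lambda V)\le\frac1K\sum_b\E\cosh\{4K\lambda\kappa(Y_b-xf_b)\}.
\]
For $|u|\le1$ we have $\E e^{u(Y_b-xf_b)}\le e^{xu^2}$. The right side is therefore at most $\exp(16K^2\lambda^2\kappa^2x)$, and $\kappa\le1$ gives the second claim. \qed

\end{document}
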